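# Non-Oblivious Frank-Wolfe Stationarity Needs Nearly $1/\epsilon^3$ Samples in Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced Frank-Wolfe methods reach an $\epsilon$-stationary point with $O(1/\epsilon^3)$ samples even in the non-oblivious setting, where the sampling distribution depends on the decision. We prove that this exponent cannot be improved by any algorithm, whatever its running time or reuse of data. The hard problems are multilinear extensions of bounded functions observed with noise. Their dimension is $O(\log(1/\epsilon))$ and their regularity constants are polylogarithmic. Oblivious problems with such parameters need only $\tilde O(1/\epsilon^2)$ samples. The lower bound also shows that the exponent 3 is optimal for learning mixed Nash equilibria of potential games, among methods polynomial in the numbers of players and actions.

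For vertex solutions of multilinear problems with $m\ge2$ blocks of size $A$, we determine the sample complexity in all regimes. Up to factors polynomial in $m$ and $\log(A/\epsilon)$, it is
$$\frac{A}{\epsilon^2}\,\min\Big\{\frac1\epsilon,\ A^{(m-2)/4},\ A^{(m-1)/6}\Big\}.$$

## 1 Introduction

A non-oblivious stochastic program has the form
$$\max_{x\in\mathcal K}F(x),\qquad F(x)=\mathbb E_{z\sim p(z;x)}[\tilde F(x;z)],\tag{1}$$
where $\mathcal K$ is compact and convex. It is *oblivious* if $p$ does not depend on $x$. Without concavity, the usual goal is a point with small Frank-Wolfe gap
$$\mathcal G(x)=\max_{v\in\mathcal K}\langle\nabla F(x),v-x\rangle .$$

Hassani et al. (2019) obtained $\mathcal G(x)\le\epsilon$ with $O(1/\epsilon^3)$ samples. The 1-SFW method of Zhang et al. (2019) has the same rate with one sample per iteration. Zhang et al. present their convex and submodular rates as optimal, but their non-convex rate only as the best known. Their oblivious and non-oblivious rates coincide, which leaves a basic question unanswered:

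> *Are $1/\epsilon^3$ samples necessary for non-oblivious stationarity, and does the dependence of the distribution on the decision have a statistical cost?*

We answer both parts affirmatively, up to logarithms. It suffices to study the standard example of (1), the multilinear extension. Let $f:[A]^m\to[0,1]$ be unknown, let $\mathcal K$ be the product of $m$ probability simplices over $[A]$, and set
$$F(x)=\mathbb E_{z\sim x_1\otimes\cdots\otimes x_m}[f(z)].\tag{2}$$
For $A=2$ this is the multilinear extension of a set function. Write $z^{i\leftarrow a}$ for $z$ with coordinate $i$ replaced by $a$. Then
$$\mathcal G(x)=\sum_{i=1}^m\max_{a\in[A]}\mathbb E_{z\sim x}\big[f(z^{i\leftarrow a})-f(z)\big].\tag{3}$$
Thus $\mathcal G$ is the total regret in the game where $m$ players share the payoff $f$. Stationary points are mixed Nash equilibria, and stationary vertices of $\mathcal K$ are pure ones.

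Table 1 compares our results with earlier bounds.

**Table 1.** Noisy evaluations needed for (2), omitting logarithms and factors polynomial in $m$.

| Ref. | Output | Regime | Lower bound | Upper bound |
|---|---|---|---|---|
| Song et al. (2022) | vertex | all | $A/\epsilon^2$ | $A/\epsilon^3$ |
| This paper | any point | $m\ge C\log(1/\epsilon)$ | $A/\epsilon^3$ | $A/\epsilon^3$ |
| This paper | any point | $m=2$ | $A/\epsilon^2$ | $A/\epsilon^2$ |
| This paper | vertex | all | $AQ/\epsilon^2$ | $AQ/\epsilon^2$ |

Here and below,
$$Q=\max\Big\{1,\ \min\big\{1/\epsilon,\ A^{(m-2)/4},\ A^{(m-1)/6}\big\}\Big\}.\tag{4}$$

Our main lower bound hides a path of nearly $1/\epsilon$ stages, each of which costs nearly $A/\epsilon^2$ samples. The difficulty is to exclude every other approximately stationary point, including those that mix distant parts of the path. We must do this while losing only logarithmic factors (Section 4.1).

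Our upper bounds come from a block Frank-Wolfe method that uses coarse evaluations to skip most of a long path (Section 3). It is optimal for vertex solutions, up to the factors omitted in Table 1 (Section 4.2). Section 5 transfers the lower bound to problems with bounded scores and separates them from oblivious problems.

## 2 Related Work

Arjevani et al. (2023) proved an $\Omega(1/\epsilon^3)$ bound for mean-square smooth stochastic gradient oracles. Their instances are unconstrained and have dimension polynomial in $1/\epsilon$. Paczolay et al. (2024) gave a related bound in a black-box model motivated by policy gradients. Recent oracle lower bounds for oblivious problems allow samples to be queried again (Chen et al., 2026; Zhang et al., 2026). Foster et al. (2019) studied the distinction between oracle and sample complexity. No smooth oblivious construction can give our sample bound in logarithmic dimension, because empirical gradients converge uniformly there (see Mei et al., 2018, and Section 5).

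Potential games are due to Monderer and Shapley (1996). For a bounded potential, Song et al. (2022) find a pure $\epsilon$-equilibrium from $\tilde O(mA/\epsilon^3)$ noisy plays. They prove a lower bound of order $mA/\epsilon^2$ for pure equilibria. We close the gap in the exponent of $\epsilon$, even when mixed outputs are allowed.

Several of our ingredients come from noiseless search. Random warm starts for local search are due to Aldous (1983). Hidden random paths underlie his lower bound and that of Aaronson (2006). Embeddings of a path with a reversed flow along its boundary appear in Hirsch et al. (1989), Hubáček and Yogev (2017), and Fearnley et al. (2021). Rubinstein (2016) used error-correcting codes in such embeddings, and Babichenko and Rubinstein (2021) proved hardness for mixed equilibria of potential games. Those hardness reductions can afford polynomial losses in accuracy, whereas a sharp sample exponent cannot.

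## 3 Warm-Started Block Frank-Wolfe Algorithm

The algorithm moves between vertices $z\in[A]^m$. Two vertices are *neighbors* if they differ in one coordinate. Let $n=mA$, which bounds the number of neighbors, and let $\alpha$ be the largest power of two with $\alpha\le\epsilon/(5m)$.

### 3.1 Stochastic value approximation

Put $\Lambda=\lceil\log(20A^m/\alpha)\rceil$. For $h\in\{1,\frac12,\dots,\alpha\}$, let $\hat f_h(z)$ be the average of $\Lambda/h^2$ noisy evaluations of $f(z)$. Each estimate is computed when first needed and then stored.

For the analysis, regard all estimates as drawn in advance. By Hoeffding's inequality and a union bound, with probability at least $9/10$,
$$|\hat f_h(z)-f(z)|\le h\quad\text{for all }z,h.\tag{5}$$

### 3.2 Variable update

A *step* at $z$ uses successive elimination (Even-Dar et al., 2006). For each neighbor $z'$, examine $h=1,\frac12,\dots,\alpha$ in turn, and drop $z'$ as soon as $\hat f_h(z')+h<\hat f_\alpha(z)$. If a remaining neighbor satisfies $\hat f_\alpha(z')\ge\hat f_\alpha(z)+3\alpha$, move to it. Otherwise output $z$ and terminate. A move is an inexact block Frank-Wolfe update with unit step size.

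### 3.3 Warm start and look-ahead

Steps alone may climb through $1/\alpha$ levels. Evaluations at the coarser accuracy $J\alpha$ are $J^2$ times cheaper, and we use them in two ways. First, random sampling finds a level above which few vertices remain. Second, we may explore an entire connected component above that level and jump close to its top.

**Algorithm 1.** *Input:* a power of two $J\in[1,1/\alpha]$ and an option, Climb or Fill. Set $g=J\alpha$.

1. Draw $J^3n$ independent uniform vertices. Let $z$ maximize $\hat f_g$ among them, and set $t=\hat f_g(z)$.
2. Take $6J$ steps, unless one of them terminates.
3. (Fill option only.) Explore the connected component of $z$ in $\{z':\hat f_g(z')>t+2g\}$. Move to a vertex of this component that maximizes $\hat f_g$.
4. Take steps until termination.

## 4 Main Results

**Assumption 1.** An algorithm adaptively queries vertices $z\in[A]^m$. Each query returns an independent random variable in $[0,1]$ with mean $f(z)$. Throughout, $m\ge1$, $A\ge2$ and $0<\epsilon\le1/20$.

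Let $N(m,A,\epsilon)$ be the least number of queries with which a randomized algorithm can, on every instance, output $x\in\mathcal K$ with $\mathcal G(x)\le\epsilon$ with probability at least $2/3$. Define $N_{\rm vert}\ge N$ in the same way, with the output required to be a vertex. Computation is unrestricted. The letters $c,C$ denote positive absolute constants.

Our lower bounds use Bernoulli observations. The following lemma adds up the costs of the stages of a hidden path.

**Lemma 1.** *Let $\Theta$ be a finitely supported random instance, with mean function $f\in[\frac14,\frac34]$ and a set $\mathrm{Sol}$ of outputs. For $j=1,\dots,J$, let $\mathcal F_j\subseteq\sigma(\Theta)$ be a $\sigma$-field, and let $f_j\in[\frac14,\frac34]$ and $c_j$ be $\mathcal F_j$-measurable functions on $[A]^m$. Suppose that:*

1. *$\mathbb E[(f(z)-f_j(z))^2\mid\mathcal F_j]\le c_j(z)$ for all $j,z$;*
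2. *$\Pr(x\in\mathrm{Sol}\mid\mathcal F_j)\le1/10$ for all $j,x$;*
3. *with probability at least $9/10$, $\sum_jc_j(z)\le\kappa$ for all $z$.*

*Then an algorithm that outputs a member of $\mathrm{Sol}$ with probability at least $1/2$ needs at least $J/(1500\kappa)$ queries.*

### 4.1 Arbitrary Stationary Points

We now describe the hard instance. Let $\ell$ be a large multiple of 10, let $2\le J\le e^{\ell/600}$ be an integer, and put
$$\eta=\frac1{J\ell^4},\qquad\epsilon_0=\frac\eta\ell,\qquad M=1400\ell,\qquad v=10^{-5}.$$

**Coordinates.** There are $3\ell+3$ coordinates. The first $3\ell$ form three *registers* of length $\ell$, numbered $0,1,2$. The last three are *controls*. Let $b_i$ indicate that control $i$ has value 1, and let $b=b_1b_2b_3$.

**Tags and states.** Fix strings $\theta_0,\dots,\theta_J\in[A]^\ell$, called *tags*. They are *separated* if any two differ in at least $0.4\ell$ positions. Let $d_s(z)$ be the Hamming distance between $\theta_s$ and register $s\bmod3$, with $d_s=0$ for $s\notin\{0,\dots,J\}$.

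Tag $s\in\{0,\dots,J\}$ is *active* if $d_s\le\ell/10$. State $s\in\{1,\dots,J\}$ is *open* if tags $s-1$ and $s$ are both active. For separated tags, each register has at most one active tag. Hence at most two states are open, and they are consecutive.

Let $I$ indicate that some state is open, and let $S$ indicate that state 1 is open. When $I=0$, set $\phi_+=\phi_-=0$. Otherwise set
$$\begin{aligned}\phi_+&=4\ell s-d_{s-1}-d_s-d_{s+1},&&s\text{ the largest open state},\\ \phi_-&=4\ell(J+1-s)-d_{s-2}-d_{s-1}-d_s,&&s\text{ the smallest open state}.\end{aligned}$$
Both functions take values in $[0,4\ell J]$.

**Objective.** Define
$$V=b-(0.1-3v)b_1-0.45(b_2+b_3),\qquad U=v(b_1+b_2+b_3)-V.$$
Then $0\le U\le1$, and $U=0$ when $b_1=b_2=b_3$. The objective is
$$\psi=V+SU-100\,b\,(1-I)-v(1-b_1)\frac{d_0+d_1}{2\ell}+\eta\big(b\,\phi_++M(1-b)\phi_-\big).\tag{6}$$
We call the last two terms the *tilt* and the *slope*. The slope is $O(\ell^{-2})$, so $|\psi|\le103$.

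The tilt leads from anywhere to state 1, where the controls are drawn to one. Then $\phi_+$ writes the next tag into the spare register while the other two registers hold the current state. Mixed controls could create saddle points beside the path, and $\phi_-$ pushes such points back toward state 1. Activity tolerates $\ell/10$ errors, so the small mistakes allowed by approximate stationarity cannot block progress.

**Lemma 2.** *Suppose that $\ell$ exceeds an absolute constant and the tags are separated. If $x$ has Frank-Wolfe gap at most $\epsilon_0$ for the multilinear extension of $\psi$, then $\mathbb E_{z\sim x}[d_J(z)]\le\ell/20$.*

Thus every approximately stationary point nearly reveals the last tag. Combining this with Lemma 1 gives our main result.

**Theorem 1 (Lower bound).** *Under Assumption 1,*
$$N(m,A,\epsilon)\ge\frac{cA}{m^9\epsilon^2}\min\Big\{\frac1\epsilon,\ e^{cm}\Big\}.$$
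*Moreover, for every $m\ge C\log(1/\epsilon)$,*
$$N(m,A,\epsilon)\ge\frac{cA}{\epsilon^3\log^9(1/\epsilon)}.$$

### 4.2 Vertex Solutions

For vertex outputs we obtain matching bounds in every regime.

**Theorem 2 (Upper bound).** *Under Assumption 1, Algorithm 1 with a suitable $J$ and option gives*
$$N_{\rm vert}(m,A,\epsilon)\le Cm^5\log(mA/\epsilon)\,\frac{AQ}{\epsilon^2}.$$

**Theorem 3 (Lower bound for vertices).** *Under Assumption 1,*
$$N_{\rm vert}(m,A,\epsilon)\ge\frac{c}{m^5\log A}\,\frac{AQ}{\epsilon^2}.$$

Two blocks therefore cost $\tilde\Theta(A/\epsilon^2)$, the same as a single bandit problem. By Theorem 1, this is also the complexity for fractional outputs. For three blocks, the vertex complexity is $\tilde\Theta(\min\{A/\epsilon^3,A^{5/4}/\epsilon^2\})$. For set functions on $m$ elements, it is $\min\{\epsilon^{-3},2^{m/6}\epsilon^{-2}\}$, up to logarithms and factors polynomial in $m$.

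### 4.3 Potential Games

In a common-payoff game, an $\epsilon$-Nash equilibrium has gap at most $m\epsilon$. Take $A=2$ and $m=\Theta(\log(1/\epsilon))$ in Theorem 1. It follows that, for any fixed $\delta>0$, no algorithm learns a mixed $\epsilon$-Nash equilibrium of every potential game from $\mathrm{poly}(m,A)\,\epsilon^{-3+\delta}$ noisy plays.

Theorem 2 extends to exact potential games with payoffs in $[0,1]$, at a cost polynomial in $m$. Indeed, changing one coordinate at a time expresses the potential, relative to a fixed profile, as a sum of $m$ payoff differences. So $2m$ plays give an unbiased estimate in $[-m,m]$. In particular, $\tilde O(A/\epsilon^2)$ plays suffice to find a pure $\epsilon$-equilibrium of a two-player potential game.

## 5 Comparison with the Oblivious Setting

The guarantees for 1-SFW assume moment bounds on the derivatives of $\log p$. For product distributions these derivatives blow up near the boundary. The next theorem shows that our lower bound does not rely on this blow-up.

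**Theorem 4 (Separation).**

1. *For each $\epsilon\le1/20$ there is a family of problems (1) on $\mathcal K=[0,1]^m$, with $m=O(\log(1/\epsilon))$, such that $|\tilde F|\le2$, $\tilde F$ does not depend on $x$, and the first three $x$-derivatives of $\log p$ have norm $O(m^3)$. Consider algorithms that draw samples at adaptively chosen points of $\mathcal K$ and see $z$, $\tilde F(\cdot;z)$ and $\nabla\log p(z;\cdot)$ for each sample. Achieving $\mathcal G(x)\le\epsilon$ with probability $2/3$ throughout the family requires $\Omega(\epsilon^{-3}/\log^9(1/\epsilon))$ samples.*

2. *Suppose (1) is oblivious, $\mathcal K\subset\mathbb R^m$ has diameter $D$, and each $\tilde F(\cdot;z)$ is $L$-smooth with gradient norm at most $G$. Then $O(G^2D^2m\,\epsilon^{-2}\log(2+LD^2/\epsilon))$ samples suffice for the same goal, with unrestricted computation.*

Part 2 is a standard uniform convergence bound, included for comparison. The family in Part 1 satisfies Assumptions 1–5 of Zhang et al. (2019) with polylogarithmic constants. Their exponent 3 therefore cannot be lowered in any sample bound that depends polynomially on those constants, even if polynomial dependence on the dimension is also allowed.

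## 6 Conclusion

Non-oblivious stationarity requires nearly $1/\epsilon^3$ samples in logarithmic dimension, where comparable oblivious problems need only $\tilde O(1/\epsilon^2)$. For vertex solutions of multilinear problems, we determined the whole transition between these rates, up to logarithms and factors polynomial in $m$. For fractional solutions with $3\le m\ll\log(1/\epsilon)$, our bounds do not match in general.

## Appendix A. Proof of Lemma 1

Let the algorithm make queries $z_1,\dots,z_T$, and put $N_j=\sum_tc_j(z_t)$ and $\beta=1/300$. Fix $j$. Modify the algorithm so that it stops without output just before a query that would make this sum exceed $\beta$.

Draw $\Theta$ and run the modified algorithm with Bernoulli answers of mean either $f_j$ or $f$. Call the resulting joint laws of instance, transcript and output $P_j$ and $P$. Under $P_j$, the run is conditionally independent of $\Theta$ given $\mathcal F_j$. By condition 2, its success probability is at most $1/10$.

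For $p,q\in[\frac14,\frac34]$ we have $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le\frac{16}3(p-q)^2$. The chain rule, conditional independence and condition 1 give $\mathrm{KL}(P_j\|P)\le16\beta/3$. By Pinsker's inequality, the total variation distance is less than $1/10$. Hence the original algorithm satisfies
$$\Pr(\text{success and }N_j\le\beta)\le1/5.$$

Let $E$ be the event in condition 3. Then $\Pr(N_j>\beta,\ E)\ge\frac12-\frac15-\frac1{10}=\frac15$. Summing over $j$ gives
$$T\kappa\ge\mathbb E\Big[\mathbf 1_E\sum_jN_j\Big]\ge J\beta/5.\qquad\blacksquare$$

## Appendix B. Proof of Lemma 2

Asymptotic notation refers to $\ell\to\infty$, uniformly in $A$, $J$ and $x$. All expectations are over $z\sim x$.

**Controls.** Put
$$\pi_i=\mathbb Eb_i,\quad\mu=1-\pi_1\pi_2\pi_3,\quad\sigma=\mathbb ES,\quad\omega=1-\mathbb EI,\quad w=1-\sigma-100\omega.$$
Note that $w\le1$ and $1-\sigma\ge\omega$. For $\{i,j,k\}=\{1,2,3\}$, the derivative of $\mathbb E\psi$ in $\pi_i$ is
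$$\partial_i=\pi_j\pi_kw-(1-\sigma)a_i+\sigma v+t_i+o(1),\tag{7}$$
where $a_1=0.1-3v$, $a_2=a_3=0.45$, $t_1\in[0,v]$ and $t_2=t_3=0$. By (3),
$$(1-\pi_i)\partial_i\le\epsilon_0,\qquad-\pi_i\partial_i\le\epsilon_0.\tag{8}$$

**Registers.** A *correction toward tag $r$* takes one position where register $r\bmod3$ disagrees with $\theta_r$ and makes it agree. There are $d_r(z)$ such corrections. Let $\Gamma_r$ be the expected sum of the changes in $\psi$ that they cause individually. By (3),
$$\Gamma_r\le\epsilon_0.\tag{9}$$
The controls are independent of the registers. We therefore always average the gain of a correction over the controls.

In each register, choose a tag that minimizes $\mathbb Ed_r$ and call it *relevant*. By separation, every other tag has $\mathbb Ed_r\ge\ell/5$. Call a tag *locked* if $\mathbb Ed_r\le\ell/20$. Locked tags are relevant.

Call $z$ *typical* if, at $z$ and at all its neighbors, every irrelevant tag is inactive and every locked tag is active. By Hoeffding's inequality,
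$$\Pr(z\text{ is not typical})\le(J+1)e^{-\ell/250}\le\epsilon_0.$$
Atypical vertices thus contribute $O(\ell\epsilon_0)$ to each $\Gamma_r$.

If tags 0 and 1 are locked, then $\sigma=1-o(1)$ and $\omega=o(1)$. In that case (7) gives $\partial_i\ge v/2$ for every $i$. By (8),
$$\text{tags 0 and 1 locked}\ \Longrightarrow\ \mu=O(\epsilon_0).\tag{10}$$

**Step 1: $\max_i\pi_i>\ell^{-2}$.** Otherwise $\mathbb Eb$ and $\mathbb EU$ are $O(\ell^{-2})$. Every correction toward tag 0 or tag 1 then gains at least
$$\frac{v(1-\pi_1)}{2\ell}-O(\ell^{-2})\ge\frac v{4\ell}.$$
By (9), both tags are locked. This contradicts (10).

**Step 2: $\omega\le0.01$.** Otherwise $w<0$ and $1-\sigma>0.01$. Equation (7) gives $\partial_i\le-0.0009$ for all $i$. Then (8) gives $\pi_i=O(\epsilon_0)$, contradicting Step 1.

Call a state *possible* if both its tags are relevant. By Step 2, some state is possible. Since only three tags are relevant, at most two states are possible, and they are consecutive.

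**Step 3: if $\mu<0.01$, then $\mu=O(\epsilon_0)$.** Let $I'$ indicate that some possible state is open. It equals $I$ at typical vertices and their neighbors. It is also a nondecreasing Boolean function of the independent indicators of agreement with the relevant tags.

Let $z^{(i)}$ be $z$ with register coordinate $i$ set to agree with its relevant tag. The Efron–Stein inequality states that $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ whenever $Z$ is a function of independent coordinates and $Z_i$ does not depend on coordinate $i$ (Boucheron et al., 2013, Chapter 3). Consequently,
$$\sum_i\mathbb E[I'(z^{(i)})-I'(z)]\ge\operatorname{Var}I'\ge0.99\,\omega-o(1).$$

Sum (9) over the three relevant tags. At typical vertices, these corrections do not decrease $S$. Their total effect is at most $v\mu$ on the tilt and $O(1/\ell)$ on the slope. The coefficient of $I$ is $100(1-\mu)\ge99$. Therefore $98\omega\le v\mu+o(1)$, and so $100\omega\le v/4$. Now (7) yields
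$$\partial_i\ge(0.99-0.45)(1-\sigma)+\sigma v-v/4-o(1)\ge v/2,$$
and (8) proves the claim.

**Step 4: $\mu<0.01$.** Suppose that $\mu\ge0.01$, and let $s$ be the smallest possible state.

We first show that $s\ge2$ implies $1-\pi_1=O(\epsilon_0)$. In this case $\sigma=o(1)$. If $\pi_2,\pi_3\le\ell^{-2}$, then $\partial_1\le-0.09$, so $\pi_1=O(\epsilon_0)$, contrary to Step 1. By symmetry, assume $\pi_2>\ell^{-2}$.

Then (8) gives $\partial_2\ge-o(1)$. Hence $\pi_3w\ge0.44$, and in particular $\pi_3\ge0.44$. The same argument for control 3 gives $\pi_2\ge0.44$. Thus $\partial_1\ge0.44^2-0.1-o(1)\ge0.09$, and (8) gives $1-\pi_1=O(\epsilon_0)$.

Now, for any value of $s$, take $r\in\{s-1,s\}$ and a correction toward $r$ at a typical vertex. Its effects are as follows.

- No state closes, so $I$ and $S$ do not decrease. Their coefficients in (6) are nonnegative.
- The tilt does not decrease if $s=1$, and it changes by $O(\epsilon_0)$ if $s\ge2$.
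- If no state was open, neither $\phi_+$ nor $\phi_-$ decreases.
- If a state was open, $\phi_-$ increases by at least one. Either the smallest open state is unchanged and its formula contains $-d_r$, or it drops from $s+1$ to $s$, which gains at least $\ell$. Meanwhile $\phi_+$ changes by at most $7\ell$. The slope gains at least $\eta(M\mu-7\ell)\ge\eta$.

Together with (9), these facts give
$$\epsilon_0\ge\eta\,\mathbb E[d_rI]-O(\ell\epsilon_0).\tag{11}$$
Since $\ell\epsilon_0=\eta$, we obtain $\mathbb Ed_r\le O(1)+\omega\ell\le\ell/20$. So tags $s-1$ and $s$ are locked. If $s=1$, this contradicts (10).

If $s\ge2$, consider a correction toward tag $s-2$ at a typical vertex. State $s$ is the smallest open state both before and after it. Thus $I$ and $S$ are unchanged, $\phi_-$ increases by one, and $\phi_+$ changes by at most $7\ell$. The tilt again changes by $O(\epsilon_0)$. So (11) holds for $r=s-2$, and that tag is locked. State $s-1$ is then possible, contradicting the choice of $s$.

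**Step 5: tag $J$ is locked.** Steps 3 and 4 give $\mu=O(\epsilon_0)$. After averaging over the controls, the term $SU$, the tilt and the $\phi_-$ term are all $O(\epsilon_0)$.

Let $s$ now be the largest possible state. At a typical vertex, a correction toward $r\in\{s-1,s\}$ decreases neither $I$ nor $\phi_+$. If a state was open, it increases $\phi_+$ by at least one. Indeed, either the largest open state is unchanged and its formula contains $-d_r$, or it rises from $s-1$ to $s$. Thus (11) holds with $\eta/2$ in place of $\eta$, and tags $s-1$ and $s$ are locked.

Suppose $s<J$. At a typical vertex, every correction toward tag $s+1$ keeps $s$ as the largest open state and increases $\phi_+$ by one. The same estimate shows that tag $s+1$ is locked, so state $s+1$ is possible. This is a contradiction. Hence $s=J$, and tag $J$ is locked. $\blacksquare$

## Appendix C. Proof of Theorem 1

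We first record the usual bandit bound
$$N(m,A,\epsilon)\ge cA/\epsilon^2.\tag{12}$$
Take $f(z)=\frac12+4\epsilon\,\mathbf 1[z_1=\theta]$ with $\theta$ uniform in $[A]$. A point with gap at most $\epsilon$ puts mass at least $3/4$ on $\theta$. For $A\ge10$, apply Lemma 1 with $J=1$, trivial $\mathcal F_1$, $f_1=\frac12$ and $\kappa=16\epsilon^2/A$. For $A<10$, the instances $\theta=1$ and $\theta=2$ have disjoint solution sets and divergence $O(\epsilon^2)$ per query, so Pinsker's inequality gives (12).

Now choose
$$\ell=10\Big\lfloor\frac{m-3}{30}\Big\rfloor,\qquad J=\Big\lfloor\min\Big\{e^{\ell/600},\frac1{500\epsilon\ell^5}\Big\}\Big\rfloor.$$
If $m$ is below an absolute constant or $J<2$, the first claim follows from (12). Otherwise draw the tags independently and uniformly, and put
$$f=\tfrac12+\lambda\psi,\qquad\lambda=\epsilon/\epsilon_0\le1/500.$$
This function ignores any unused coordinates and takes values in $[\frac14,\frac34]$.

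By Hoeffding's inequality, the tags are separated with probability at least $1-(J+1)^2e^{-\ell/50}\ge9/10$. Let $\mathrm{Sol}=\{x:\mathbb E_{z\sim x}d_J\le\ell/20\}$. By Lemma 2, a correct algorithm outputs a member of $\mathrm{Sol}$ with probability at least $3/5$.

For fixed $z$, a uniform tag is active with probability at most
$$\binom{\ell}{\ell/10}A^{-0.9\ell}\le(10e)^{\ell/10}A^{-0.9\ell}\le A^{-0.4\ell}.\tag{13}$$
For $1\le j<J$, let $\mathcal F_j=\sigma(\theta_0,\dots,\theta_j)$. If $x\in\mathrm{Sol}$, then tag $J$ is active with probability at least $1/2$ under $z\sim x$. Markov's inequality and (13) therefore give $\Pr(x\in\mathrm{Sol}\mid\mathcal F_j)\le2A^{-0.4\ell}\le1/10$.

Define $f_j$ like $f$, but declare all tags after $j$ inactive and replace $d_{j+1}$ by $\ell$ in $\phi_+$. Suppose that no later tag is active at $z$. Then $f(z)=f_j(z)$ unless state $j$ is open, in which case they differ by at most $\lambda\eta(\ell-d_{j+1})$. Since $\mathbb E(\ell-d_{j+1})^2\le\ell^2/A$, condition 1 of Lemma 1 holds with
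$$c_j(z)=\lambda^2\Big(\frac{\eta^2\ell^2}A\,\mathbf 1[\text{state }j\text{ is open at }z]+206^2JA^{-0.4\ell}\Big).$$

For separated tags, at most two states are open at any vertex. Using $J\le e^{\ell/600}$ and $\lambda\eta=\epsilon\ell$, we get
$$\sum_jc_j(z)\le\frac{3\lambda^2\eta^2\ell^2}A=\frac{3\epsilon^2\ell^4}A.$$
Lemma 1 gives $N\ge(J-1)A/(4500\epsilon^2\ell^4)$, which proves the first claim.

Adding irrelevant coordinates shows that $N$ is nondecreasing in $m$. The second claim follows by applying the first with $\lceil c^{-1}\log(1/\epsilon)\rceil$ coordinates. $\blacksquare$

## Appendix D. Proof of Theorem 2

Assume (5). Every move within a step increases $f$ by at least $\alpha$. At termination, every neighbor has value at most $f(z)+5\alpha$, so $\mathcal G(z)\le\epsilon$.

A neighbor with deficit $\Delta=f(z)-f(z')$ is dropped once $2h+\alpha<\Delta$. Examining it therefore costs
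$$O\big(\Lambda/\max\{\alpha,\Delta\}^2\big).\tag{14}$$
In particular, Lines 1 and 2 together cost $O(\Lambda Jn/\alpha^2)$.

Let $k=\min\{A^m,\lceil3A^m/(J^3n)\rceil\}$, let $u$ be the $k$-th largest value of $f$ counted with multiplicity, and put $H=\{z:f(z)>u\}$. Then $|H|\le3A^m/(J^3n)$. With probability at least $1-e^{-3}$, Line 1 samples a vertex of value at least $u$, so that $t\ge u-g$. Assume this event as well. If the algorithm has not terminated after Line 2, then
$$f(z)\ge t+5g\ge u+4g.$$

**Climb option.** Because estimates are stored, the vertices of $H$ cost $O(\Lambda|H|/\alpha^2)$ in total. In the $i$-th step of Line 4, every neighbor outside $H$ has deficit at least $i\alpha$. By (14), these neighbors cost $O(\Lambda n\sum_i(i\alpha)^{-2})$. The total cost is
$$O\Big(\frac\Lambda{\alpha^2}\Big(Jn+\frac{A^m}{J^3n}\Big)\Big).\tag{15}$$

**Fill option.** The current vertex has $\hat f_g(z)\ge t+4g$, so its component is well defined. Every vertex in the component has value greater than $t+g\ge u$, and hence lies in $H$. Exploring the component costs $O(\Lambda n|H|/g^2)$.

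Let $z^*$ be the vertex selected in Line 3. Then $f(z^*)\ge t+3g$. All later vertices have larger value, so their estimates exceed $t+2g$. They therefore stay in the same component. Values there are at most $f(z^*)+2g$, so Line 4 makes at most $2J$ moves. The total cost is
$$O\Big(\frac\Lambda{\alpha^2}\Big(Jn+\frac{A^m}{J^5}\Big)\Big).\tag{16}$$

If $Q=1/\epsilon$, take $J=1/\alpha$, so that the algorithm terminates in Line 2. Otherwise let $J$ be the least power of two with $J\ge Q$. Use Climb if $J\ge A^{(m-2)/4}$, and use Fill otherwise, in which case $J\ge A^{(m-1)/6}$.

In every case $J=O(mQ)$, and the cost is $O(\Lambda Jn/\alpha^2)$ by (15) and (16). We halt the algorithm at this budget. It succeeds with probability at least $0.9-e^{-3}>2/3$. Substituting $\Lambda$, $n$ and $\alpha$ finishes the proof. $\blacksquare$

## Appendix E. Proof of Theorem 3

Set
$$J=\Big\lfloor\min\Big\{\frac1{16m\epsilon},\ \tfrac12A^{(m-2)/4},\ \tfrac12A^{(m-1)/6}\Big\}\Big\rfloor.$$
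If $J=0$, then $Q=O(m)$ and (12) suffices. Otherwise $J\ge Q/(32m)$ and $A^m\ge16$.

**The instance.** Identify $[A]$ with $\mathbb Z_A$. Let $W$ be the least number of the form $A^{k-1}w$, with $k\ge1$ and $2\le w\le A$, such that $W\ge\max\{A,J^2\}$. Then $W\le\max\{A,2J^2\}$, so
$$J^2\le W,\qquad J^4W\le A^{m-1},\qquad k\le m-1.\tag{17}$$
The box $B=\mathbb Z_A^{k-1}\times\{0,\dots,w-1\}\times\{0\}^{m-k}$ has size $W$, and its first coordinate is unrestricted.

Let $P_0=\mathbb Z_A^m$, and let $P_1,\dots,P_J$ be independent uniform translates of $B$. Independently choose $y_j$ uniformly from $P_j$, and choose $y_{J+1}$ uniformly from $\mathbb Z_A^m$. For $0\le j\le J$, assign levels as follows.

- Each $z\in P_j$ receives level $2mj$ plus the length of its common prefix with $y_j$.
- For $1\le i\le m$, the *corridor vertex* $y_{j,i}$ takes its first $m-i$ coordinates from $y_j$ and its last $i$ from $y_{j+1}$. It receives level $2mj+m+i$.

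Let $f(z)$ be $\frac14$ plus $2\epsilon$ times the largest level assigned to $z$. Then $f\in[\frac14,\frac34]$.

Every $z\ne y_{J+1}$ has a neighbor of higher level. To see this, consider the assignment that gives $z$ its largest level. If it comes from a box and $z\ne y_j$, correct the first coordinate that disagrees with $y_j$. Otherwise move to the next corridor vertex, which differs from $z$ by maximality. Thus the only vertex with gap at most $\epsilon$ is $y_{J+1}$. We take $\mathrm{Sol}=\{y_{J+1}\}$.

**The information bound.** For $1\le j\le J$, let $\mathcal F_j$ be generated by $P_1,\dots,P_j$ and $y_0,\dots,y_{j-1}$. Condition 2 of Lemma 1 holds because $y_{J+1}$ is uniform and independent of $\mathcal F_j$.

Define $f_j$ by keeping the boxes and corridors with index less than $j$, giving all of $P_j$ the level $2mj$, and deleting everything later. This function is $\mathcal F_j$-measurable. Indeed, a vertex of corridor $j-1$ that uses any of the first $k$ coordinates of $y_j$ lies in $P_j$, where the level $2mj$ masks it.

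Given $\mathcal F_j$, the vertex $y_{j,i}$ is uniform on the set $R_{j,i}$ obtained from $P_j$ by freeing its last $i$ coordinates. By (17), $|R_{j,i}|\ge WA$. A fixed $z$ belongs to a box or corridor of index greater than $j$ with probability at most $J(W+m)/A^m$. On any of these events, the levels defining $f$ and $f_j$ differ by at most $4mJ$.

Outside these events, the levels differ only if $z\in P_j$ and $z$ agrees with $y_j$ in the first coordinate. The difference is then at most $m$. Hence we may take
$$c_j(z)=4\epsilon^2\Big[\frac{m^2}A\mathbf 1[z\in P_j]+16m^2J^2\Big(\sum_{i=1}^m\frac{\mathbf 1[z\in R_{j,i}]}{|R_{j,i}|}+\frac{J(W+m)}{A^m}\Big)\Big].$$

Write $R_{j,0}=P_j$. For fixed $z$ and $i$, the number of $j$ with $z\in R_{j,i}$ is binomial with mean $J|R_{1,i}|/A^m$. A binomial variable $X$ satisfies $\Pr(X\ge t)\le2^{-t}$ for $t\ge6\mathbb EX$. So, with probability at least $9/10$, every such count is at most six times its mean plus $\log_2(10(m+1)A^m)$. On this event, (17) gives
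$$\sum_jc_j(z)=O(\epsilon^2m^4\log A/A)\quad\text{for all }z.$$
Lemma 1 and $J\ge Q/(32m)$ complete the proof. $\blacksquare$

## Appendix F. Proof of Theorem 4

**Part 1.** Take the instances of Theorem 1 with $A=2$ and $m=\lceil C\log(1/\epsilon)\rceil$, and identify $\mathcal K$ with $[0,1]^m$. Put $\delta=1/(4m)$. Given $x$, draw independent bits $y_i$ with means $\delta+(1-2\delta)x_i$.

Extend the polynomial $F$ to $\mathbb R^m$ and write
$$F\Big(\frac{y-\delta\mathbf 1}{1-2\delta}\Big)=\sum_{u\in\{0,1\}^m}w(y,u)f(u).$$
By multilinearity, the expectation of this expression over $y$ is $F(x)$. The known interpolation weights satisfy $\sum_u|w(y,u)|=B$, where $B=(1-2\delta)^{-m}\le2$.

Draw $u$ with probability $|w(y,u)|/B$, obtain one Bernoulli evaluation $Y$ of $f(u)$, and put $r=B\,\mathrm{sign}(w(y,u))\,Y$. Define $z=(y,r)$ and $\tilde F(x;z)=r$. The objective in (1) is then exactly $F$.

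The law of $r$ given $y$ does not depend on $x$. Hence the $x$-derivatives of $\log p$ are those of the known product law of $y$. The first three have norms at most $\sqrt m/\delta$, $\delta^{-2}$ and $2\delta^{-3}$. Each sample, with all the information listed in the theorem, can be simulated by one query to $f$. Theorem 1 gives the bound.

**Part 2.** Take a net of $\mathcal K$ with radius $\epsilon/(4LD)$ and at most $(1+8LD^2/\epsilon)^m$ points. With the stated sample size, the vector Hoeffding inequality and a union bound show that the empirical gradient is within $\epsilon/(2D)$ of $\nabla F$ on the net, with probability at least $2/3$. By smoothness, the error is then at most $\epsilon/D$ on all of $\mathcal K$. An empirical maximizer has empirical gap zero, so its true gap is at most $\epsilon$. $\blacksquare$
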